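# A Short Proof for the Oil Searching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ locations may hide oil at an unknown depth, and drilling is paid for by the unit. McGregor, Onak and Panigrahy compared an algorithm that knows nothing about the depths with an adversary that knows the depths but not their locations. They showed that if the adversary expects to find $k$ sources at expected cost $B$, then the algorithm can find $k-\tilde O(k^{5/6})$ sources at cost $B(1+o(1))$. We give a short, self-contained proof. Our algorithm tries all cheap drilling plans on a small random sample and scales up the best one. The only outside tool is a Chernoff bound, and the loss improves to $O(k^{3/4}\log^3 n)$.

## 1 Introduction

Suppose that a prospector has a drilling budget and $n$ locations to spend it on. A hole can be abandoned and later resumed at no extra charge. Many shallow holes are the right choice in some fields and a few deep ones in others, and the prospector can tell these cases apart only by drilling. How much oil does this ignorance cost?

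McGregor, Onak and Panigrahy [1] showed that it costs very little. Their benchmark is an adversary who is given the set of depths, but not their assignment to locations. If the adversary finds $k$ sources at cost $B$, both in expectation, their algorithm spends $(1+\epsilon)B$ and expects to find
$$(1-\epsilon)k-\tilde O\big(\sqrt{k/\epsilon}\big)-\tilde O(\epsilon^{-5})$$
sources [1, Theorem 22], where $\tilde O$ suppresses powers of $\log n$. Taking $\epsilon$ near $k^{-1/6}$ gives the loss $\tilde O(k^{5/6})$.

Their proof, the only one we know of, has several stages. It determines the optimal cutoff depth for independent depths and shows how to learn that cutoff. It then bounds the adversary using three mathematical programs and an inequality for adaptively stopped sampling without replacement. Finally, an exchange argument leads to a recursive algorithm that learns a new cutoff in each round. We replace these stages with a single scaling argument.

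**Search Games:** Kirkpatrick [2] introduced the same kind of benchmark independently. For a single source, both [1] and [2] come within a logarithmic factor of it by drilling about $b/h$ holes to depth $h$, for every $h$. Kirkpatrick calls this *hyperbolic dovetailing*. It is related to the universal restart schedule of Luby, Sinclair and Zuckerman [3], and our Algorithm 1 is a version of it. Later work on ray searching treats multiple targets [4] and weighted targets [5]. There the goal must be met in full, and the ratios against this benchmark are logarithmic.

**Learning from a sample:** Training on a short prefix of a randomly ordered input is a familiar idea in online allocation; see Devanur and Hayes [6]. Our uniform estimate uses the classical device of enclosing a monotone shape between two coarse staircases (see, e.g., Blum [7]). Learning a cutoff from an unlimited supply of independent trials has also been studied as a bandit problem [8]. In our setting the supply is finite, so it may be necessary to return to old holes.

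**The Problem:** A multiset of $n\ge2$ depths from $\{1,2,\ldots\}\cup\{\infty\}$ is assigned to locations $1,\ldots,n$ in uniformly random order, and $d_j$ is the depth at location $j$. A location is *dry at depth $h$* if it has been drilled exactly $h$ units without reaching oil. One step of a strategy deepens a dry location by one unit, at cost 1. Strategies may be adaptive and randomized. The pair $(B,k)$ is *achievable* if some strategy that knows the multiset has expected cost at most $B$ and finds at least $k$ sources in expectation. In particular, $k\le n$. As in [1], the algorithm is given the budget $B$ and no information about the depths.

**Our Contributions:** For any $\epsilon\in(0,1]$, we find $(1-\epsilon)k-O(\epsilon^{-3}\log^3n)$ sources, with high probability and in expectation, while never drilling more than $(1+\epsilon)B$. This is Theorem 6 with $\epsilon$ rescaled, and it implies the theorem of [1]. Corollary 7 obtains the loss $O(k^{3/4}\log^3 n)$ without knowing $k$.

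Section 2 defines *plans* and shows that all cheap plans can be tried together. Section 3 shows that the cost and payoff of a plan are nearly linear, so that plans can be averaged and rescaled. Section 4.1 averages the adversary into one fixed plan. Section 4.2 observes that the best small plan does at least as well as a shrunken copy of the adversary's plan, and therefore nearly matches the adversary once it is enlarged.

## 2 Warm-up: Trying all cheap plans at once

Fix an integer depth limit $D\ge0$, to be chosen later. A *plan* is a real vector $x=(x_1,\ldots,x_D)$ with
$$n\ge x_1\ge x_2\ge\cdots\ge x_D\ge0 .$$
To execute $x$, take $h=1,\ldots,D$ in turn, and drill from depth $h-1$ to depth $h$ at every location in
$$S_h=\{j\le x_h : d_j\ge h\}.$$
This can be done without knowing the depths, since $S_h$ consists of the locations $j\le x_h$ that are still dry. The *cost* and the *payoff* of the plan are
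$$C(x)=\sum_{h=1}^D|\{j\le x_h: d_j\ge h\}|,\qquad Y(x)=\sum_{h=1}^D|\{j\le x_h: d_j= h\}| .$$

> **Algorithm 1:** For trying every plan of cost at most $b$.
>
> **for** $h=1,\ldots,D$ **do**
>
> &emsp;Among the locations that are dry at depth $h-1$, deepen the $\lfloor b/h\rfloor$ lowest-numbered ones by one unit (all of them, if there are fewer).

**Lemma 1.** *Algorithm 1 costs at most $b(1+\ln n)$. Its observations determine which plans $x$ satisfy $C(x)\le b$, and determine $Y(x)$ for each of them.*

*Proof.* Round $h$ costs at most $\min(n,\lfloor b/h\rfloor)$. The total is therefore at most the number of pairs $(i,h)$ of positive integers with $i\le n$ and $ih\le b$. This is at most $\sum_{i\le n}b/i\le b(1+\ln n)$.

Suppose that $C(x)\le b$. Since $S_1\supseteq S_2\supseteq\cdots$, we have $h|S_h|\le C(x)\le b$. We claim that round $h$ deepens all of $S_h$. By induction, the members of $S_h$ are dry at depth $h-1$ when the round starts. Any other location that is dry at this depth has $d_j\ge h$, and hence $j>x_h$. So the members of $S_h$ come first, and there are at most $\lfloor b/h\rfloor$ of them. This proves the claim.

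Now replay any plan against the recorded observations. If it asks for a step that is not on record, its cost exceeds $b$ by the claim. Otherwise the replay gives its exact cost and payoff. □

## 3 Cost and payoff when the order is random

For a real $m\in[0,n]$ and an interval $I$ of depths, possibly containing $\infty$, let
$$N(m,I)=|\{j\le m: d_j\in I\}|,\qquad \mu(m,I)=\frac mn\,N(n,I).$$
Then $C(x)=\sum_h N(x_h,[h,\infty])$ and $Y(x)=\sum_h N(x_h,\{h\})$. Replacing $N$ by $\mu$, define
$$c(x)=\sum_{h=1}^D\mu(x_h,[h,\infty]),\qquad y(x)=\sum_{h=1}^D\mu(x_h,\{h\}).$$
The functions $c$ and $y$ are *linear* in $x$ and do not depend on the order of the depths. We compare them with $C$ and $Y$ using the Chernoff bound for sampling without replacement.

**Fact 2** ([9, Theorems 2.1 and 2.10]). *If $Z$ is hypergeometric with mean $\mu$, then $\Pr[|Z-\mu|\ge t]\le2\exp(-t^2/(2\mu+t))$ for all $t>0$.*

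From now on let $0<\epsilon\le1/5$, and put
$$q=1-3\epsilon,\qquad a=1+\frac{15\ln n}{\epsilon},\qquad A=1+a(1+\log_{1+\epsilon}n)=O(\epsilon^{-2}\log^2n).$$

**Lemma 3.** *With probability at least $1-1/n$, all plans $x$ simultaneously satisfy*
$$|C(x)-c(x)|\le\epsilon\,c(x)+aD,\tag{1}$$
$$Y(x)\ge q\,y(x)-A\quad\text{and}\quad y(x)\ge q\,Y(x)-A.\tag{2}$$

*Proof.* For an integer $m$, the variable $N(m,I)$ is hypergeometric with mean $\mu=\mu(m,I)$. Take $t=\epsilon\mu+a-1$. Then $2\mu+t\le3t/\epsilon$, so Fact 2 bounds the probability of a deviation of $t$ by $2e^{-\epsilon t/3}\le2n^{-5}$. There are $n$ positive values of $m$. There are at most $n^2$ intervals to consider, since we may take both endpoints from the multiset. Rounding a real $m$ down preserves $N$ and changes $\mu$ by at most 1. Hence, with probability at least $1-2n^{-2}\ge 1-1/n$,
$$|N(m,I)-\mu(m,I)|\le\epsilon\,\mu(m,I)+a\qquad\text{for all $m$ and $I$.}\tag{3}$$
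Assume (3), and let $x$ be any plan. Summing (3) over $h$, with $m=x_h$ and $I=[h,\infty]$, gives (1).

For (2), note that the depths $h$ with $x_h<1$ contribute nothing to $Y(x)$ and at most 1 in total to $y(x)$. Group the other depths by the value of $\lfloor\log_{1+\epsilon}x_h\rfloor$. There are at most $1+\log_{1+\epsilon}n$ groups, and each is an interval because $x$ is monotone.

Let $I$ be a group, and let $Y_I$ and $y_I$ be its contributions to $Y(x)$ and $y(x)$. If $m$ and $M$ are the smallest and largest values of $x_h$ on $I$, then
$$N(m,I)\le Y_I\le N(M,I),\qquad \mu(m,I)\le y_I\le\mu(M,I)\le(1+\epsilon)\mu(m,I).$$
By (3),
$$\frac{1-\epsilon}{1+\epsilon}\,y_I-a\le Y_I\le(1+\epsilon)^2y_I+a,$$
so $|Y_I-y_I|\le3\epsilon y_I+a$. Adding up all contributions gives $|Y(x)-y(x)|\le3\epsilon\,y(x)+A$. This implies (2), since $1/(1+3\epsilon)\ge q$. □

Call the order *good* if (1) and (2) hold for all plans. On a good order they hold, in particular, for a plan that was chosen after looking at the depths.

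## 4 Finding multiple sources

### 4.1 Turning the adversary's strategy into a plan

Two holes that are dry at the same depth are interchangeable. This lets us assume that the adversary's drilling always has the shape of a plan.

**Lemma 4.** *If $(B,k)$ is achievable, there is a random plan $X$, which may depend on the order, with $E[C(X)]\le B$ and $E[Y(X)]\ge k-B/(D+1)$.*

*Proof.* Let the *state* record how far each location has been drilled and whether oil was found there. Given the coin tosses and observations so far, the order is uniform among those consistent with the state. So the probability that the next step finds oil depends only on the state and the chosen location, and it is invariant under renaming the locations.

Run the adversary's strategy using aliases for the locations. Whenever it asks to deepen a location, take the lowest-numbered location that is dry at the same depth, exchange the two aliases, and deepen that location instead. The exchange does not change the state as seen through the aliases. Each answer therefore has the same conditional probability as in an ordinary run, and the expected cost and payoff are unchanged.

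The modified strategy maintains the following invariant: *if location $i$ has reached depth $h$, so has every $j<i$ with $d_j\ge h$.* Indeed, when $i$ is deepened from $h-1$ to $h$, such a $j$ has already reached depth $h-1$ by the invariant. If it were still at that depth, it would be dry and would have been chosen ahead of $i$.

For $h\le D$, let $X_h$ be the highest-numbered location that ever reaches depth $h$, or 0 if there is none. Then $X$ is a plan. By the invariant, it performs exactly the strategy's drilling down to depth $D$, so $E[C(X)]\le B$. Each source deeper than $D$ takes at least $D+1$ steps to find, so the strategy finds at most $B/(D+1)$ such sources in expectation. □

We now average $X$, much as [1, Lemma 16] averages the number of holes drilled to each depth.

**Lemma 5.** *If $(B,k)$ is achievable, there is a plan $x^\star$, not depending on the order, with*
$$c(x^\star)\le\frac{B+aD}{1-\epsilon},\qquad y(x^\star)\ge qk-\frac B{D+1}-A-1 .$$

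*Proof.* Take $X$ from Lemma 4 and replace it by the zero plan whenever the order is not good. This does not increase $E[C(X)]$, and it decreases $E[Y(X)]$ by at most $n\cdot(1/n)=1$. Now $X$ always satisfies (1) and (2). Let $x^\star=E[X]$, which is a plan because plans form a convex set. By linearity,
$$(1-\epsilon)c(x^\star)=(1-\epsilon)E[c(X)]\le E[C(X)]+aD,\qquad y(x^\star)=E[y(X)]\ge qE[Y(X)]-A.$$
Substituting $E[C(X)]\le B$ and $E[Y(X)]\ge k-B/(D+1)-1$ finishes the proof. □

### 4.2 Matching the adversary without knowing the depths

We choose the sampling rate $p$, the sample budget $b$, and the depth limit $D$ as follows:
$$p=\frac{\epsilon}{1+\ln n},\qquad b=(1+5\epsilon)pB,\qquad D=\left\lfloor\frac{\epsilon pB}{a}\right\rfloor .$$
Thus $aD\le\epsilon pB$ and $B/(D+1)\le a/(\epsilon p)$.

> **Algorithm 2:** For finding multiple sources, given $B$ and $\epsilon$.
>
> 1. Number the locations in uniformly random order, and run Algorithm 1 with parameter $b$.
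> 2. Among the plans $z$ with all entries at most $pn$ and with $C(z)\le b$, choose one that maximizes $Y(z)$.
> 3. Execute the plan $z/p$, skipping steps already taken. Stop early if the total cost is about to exceed $(1+15\epsilon)B$.

By Lemma 1, Step 2 requires no further drilling. The restriction on the entries of $z$ ensures that $z/p$ is a plan.

**Theorem 6.** *Algorithm 2 never drills more than $(1+15\epsilon)B$. If $(B,k)$ is achievable, it finds at least*
$$(1-12\epsilon)k-O(\epsilon^{-3}\log^3n)$$
*sources with probability at least $1-1/n$, and also in expectation.*

*Proof.* Step 1 costs at most $b(1+\ln n)\le2\epsilon B$, so the stopping rule enforces the cost bound. Assume that the order is good. Applying (1) to $z/p$ and then to $z$, and using $\epsilon\le1/5$, we get
$$C(z/p)\le\frac{1+\epsilon}{p}\,c(z)+aD\le\frac{1+\epsilon}{1-\epsilon}(1+6\epsilon)B+\epsilon B\le(1+13\epsilon)B .$$
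Hence Step 3 runs to completion.

Let $x^\star$ be the plan of Lemma 5. The entries of $px^\star$ are at most $pn$, and (1) gives
$$C(px^\star)\le(1+\epsilon)p\,c(x^\star)+aD\le\left(\frac{(1+\epsilon)^2}{1-\epsilon}+\epsilon\right)pB\le b .$$
So $px^\star$ is a candidate in Step 2, and $Y(z)\ge Y(px^\star)$. Applying (2) to $z/p$, $z$ and $px^\star$ in turn,
$$Y(z/p)\ \ge\ \frac{q\,y(z)}p-A\ \ge\ \frac{q^2Y(z)-2A}p\ \ge\ \frac{q^2Y(px^\star)-2A}p\ \ge\ q^3y(x^\star)-\frac{3A}p .$$
By Lemma 5, the last expression is at least
$$q^4k-\frac a{\epsilon p}-A-1-\frac{3A}p\ \ge\ (1-12\epsilon)k-O(\epsilon^{-3}\log^3n).$$
The order is good with probability at least $1-1/n$. Since $k\le n$, the remaining orders lower the bound on the expectation by at most 1. □

Taking $\epsilon=\min(1/5,k^{-1/4})$ gives $k-O(k^{3/4}\log^3n)$ sources at cost $B(1+O(k^{-1/4}))$. This completes the proof of the theorem of [1], with a smaller exponent. As in [1], this choice of $\epsilon$ depends on $k$. A preliminary run removes that dependence.

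**Corollary 7.** *There is an algorithm that is given only $n$ and $B$, drills at most $(1+5/\log_2n)B$, and finds $k-O(k^{3/4}\log^3n)$ sources in expectation whenever $(B,k)$ is achievable.*

*Proof.* Let $\ell=\log_2n$. Run Algorithm 2 with budget $B/\ell$ and $\epsilon=1/24$, and let $s$ be the number of sources found. Then run it again, with a fresh random numbering, budget $B$, and $\epsilon=\frac15(s+\ell^4)^{-1/4}$. Steps that were already drilled are replayed from the record. The two runs cost at most $2B/\ell$ and $(1+3/\ell)B$.

We may assume that $k\ge\ell^4$, since otherwise $k\le k^{3/4}\ell$ and the claim is trivial. The pair $(B/\ell,k/\ell)$ is achievable: follow the adversary with probability $1/\ell$, and otherwise do nothing. So with probability at least $1-1/n$ we have $s\ge k/(2\ell)-O(\ell^3)$, and hence $s+\ell^4=\Omega(k/\ell)$.

Fix such an outcome of the first run. If $s\ge k$, enough sources have already been found. Otherwise $s+\ell^4\le2k$, so the second run has $\epsilon k=O(k^{3/4}\ell^{1/4})$ and $\epsilon^{-3}=O(k^{3/4})$, and Theorem 6 gives the bound. The other outcomes of the first run cost at most $k/n\le1$ sources in expectation. □

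**Remark:** Step 2 can be carried out in polynomial time. A candidate plan amounts to target depths $D\ge t_1\ge\cdots\ge t_{\lfloor pn\rfloor}\ge0$, where $t_j=|\{h:z_h\ge j\}|$. Round each $t_j$ down to the nearest depth at which Step 1 found oil, or to 0 if there is none. This preserves monotonicity and payoff and does not increase the cost. A dynamic program can then use the recorded drilling to compute the least cost for each of the $O(n^3)$ triples ($j$, $t_j$, payoff from the first $j$ locations).
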